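# When the test-bed cannot be beaten

Claude

*Autonomous unpublished manuscript*

*Reason also is choice.*
J. Milton, *Paradise Lost.*

Bickel and Ritov (2003) ask how the stopping time of boosting should be chosen from the data. They propose a test-bed: set aside $k$ observations and keep the iterate that does best on them. They bound the loss against an oracle when the number $M$ of iterates is capped and the good iterates are similar. This leaves open how much similarity is really needed, and whether the same $k$ observations could be put to better use.

The problem is the following. We are given a fixed list $\mathcal F$ of $M\ge2$ classifiers $f:\mathcal X\to\{-1,1\}$, and $k$ independent copies of $(X,Y)$, where $Y=\pm1$. Let $\mu$ be the law of $X$ and $\theta(x)=E(Y\mid X=x)$. With the inner product and norm of $L_2(\mu)$, the *gap*
$$\Delta_\theta(f)=\sup_{h\in\mathcal F}\langle\theta,h\rangle-\langle\theta,f\rangle$$
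is twice the excess misclassification rate of $f$ over the oracle. A *rule* uses the $k$ observations to select a member $\hat f$ of $\mathcal F$. It may be randomized and may know $\mu$. Its regret is $r(\hat f,\theta)=E\Delta_\theta(\hat f)$. The test-bed rule $\hat f_T$ maximizes $\hat S_f=k^{-1}\sum_iY_if(X_i)$, with ties broken in any way. Put
$$T_k=\sup_\theta r(\hat f_T,\theta),\qquad R_k=\inf_{\hat f}\sup_\theta r(\hat f,\theta).$$
Here $\theta$ ranges over all measurable functions into $[-1,1]$, while $\mathcal F$ and $\mu$ stay fixed.

To measure similarity, let $(G_f)$ be centered Gaussian with covariance $\langle f,h\rangle$, so that $E(G_f-G_h)^2=\|f-h\|^2=4\mu(f\ne h)$. Define the width and its localized version by
$$w=w(\mathcal F)=E\max_fG_f,\qquad \Phi_\theta(t)=E\max_f\{tG_f-\Delta_\theta(f)\}.$$

We take up four questions.

(i) Is similarity of the good classifiers necessary?

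(ii) What can be done when the list is not capped?

(iii) Does similarity determine the best possible regret?

(iv) Is the test-bed rule optimal for every list and every $\mu$?

Our main result answers (iv). We use a nondegeneracy condition, which holds for instance if the two constant classifiers are on the list.

**D:** Some two members of $\mathcal F$ disagree with probability at least $1/4$.

Let $I(k,M)$ be the supremum of $T_k/R_k$ over all $\mu$ and all lists of at most $M$ classifiers satisfying D. Put $L=16+\log M/\log k$. Theorem 3.2 shows that, for large $k$ and $\log M\le k^{1/5}$,
$$c\,\frac{\log L}{\log\log L}\le I(k,M)\le C\log L. \tag{1}$$
In this range, then, *the test-bed is optimal up to a constant factor for every such list and marginal if and only if $M$ is at most polynomial in $k$.*

As to (i), for lists of polynomial length and label noise bounded away from zero, $\Phi_\theta$ gives the best local regret at every $\theta$. This holds up to a constant factor in the sample size and an additive $k^{\delta-1}$, for any $\delta>0$ (Theorem 1.3). As to (ii), a countable list has $R_k=O(k^{-1/2})$ exactly when its width is finite (Theorem 1.4). The answer to (iii) is negative for long lists: disagreement probabilities that agree within a factor 2 can go with values of $R_k$ of different orders (Theorem 3.1).

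Localized upper bounds are well known; see Koltchinskii (2006), Blanchard and Massart (2006) and, for the offset form, Liang et al. (2015). Our Theorem 1.1 is of this standard kind. Mania et al. (2019) study similarity in the reuse of test sets. The minimax lower bounds of Devroye and Lugosi (1995) and Lecué (2007) choose an unfavorable marginal. For a given marginal, Benedek and Itai (1991) characterize learnability by covering numbers, without matching rates. Lower bounds by Gaussian suprema appear in Lecué and Mendelson (2010) and Katz-Samuels et al. (2020), for empirical minimization and maximum likelihood respectively.

Ben-David et al. (2008) conjectured that knowing $\mu$ saves at most a constant factor. Golovnev et al. (2019) exhibit a growing gap for noiseless labels. Gollakota et al. (2023) show that Rademacher complexity can overstate the difficulty of learning under a fixed marginal, using classes rich enough to shatter the sample. The effect in (1) is different, since it occurs when $\log M/k$ is negligible even beside $k^{-1/2}$.

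Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise, and $|\cdot|$ is the Euclidean norm. We use three classical facts (Ledoux and Talagrand, 1991; Vitale, 2000).

**G1:** If centered Gaussian vectors satisfy $E(U_f-U_h)^2\le E(V_f-V_h)^2$ for all $f,h$, then $E\max(U_f+a_f)\le E\max(V_f+a_f)$ for any constants $a_f$.

**G2:** $N$ classifiers at mutual distance at least $\rho$ have width at least $c_0\rho\sqrt{\log N}$.

**G3:** The expected maximum of $N$ centered sub-Gaussian variables with variance factor $v$ is at most $\sqrt{2v\log N}$.

## 1 The need for similarity

The function $\Phi_\theta$ is convex and nondecreasing on $[0,\infty)$, and $0\le\Phi_\theta(t)\le tw$. Write $N_f=\hat S_f-\langle\theta,f\rangle$.

**Theorem 1.1** *For every finite list, every $\mu$ and every $\theta$,*
$$r(\hat f_T,\theta)\le\Phi_\theta(8/\sqrt k)+15\log M/k.$$

*Proof.* If $f^*$ is the oracle's choice, then $\Delta_\theta(\hat f_T)\le N_{\hat f_T}-N_{f^*}$. Hence the regret is at most $E\max\{2N_f-\Delta_\theta(f)\}$. By symmetrization and Jensen's inequality this is at most
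$$E\max_f\Big\{\frac{4\sqrt{\pi/2}}k\sum_i\gamma_if(X_i)-\Delta_\theta(f)\Big\},$$
with $\gamma_i$ independent standard normal. Put
$$U=\max_{f,h}\Big\{\sum_i\mathbf 1\big(f(X_i)\ne h(X_i)\big)-2k\mu(f\ne h)\Big\}\ge0.$$
The binomial moment generating function gives $Ee^U\le M^2$, so $EU\le2\log M$.

Given the $X_i$, the increments of $\sum\gamma_if(X_i)$ have variance at most $2k\|f-h\|^2+4U$. By G1 we may replace this process by $\sqrt{2k}\,G_f+\sqrt{2U}\gamma'_f$, with $\gamma'_f$ independent standard normal. Apply G3 to the second term. □

For example, if $\mu(f\ne f^*)\le\Delta_\theta(f)^\beta$ with $0\le\beta\le1$, we recover the usual order $(\log M/k)^{1/(2-\beta)}$.

We turn to arbitrary rules. In a Gaussian shift experiment with unrestricted mean, a Gaussian prior gives a lower bound by the width at once. Here $\theta$ must stay bounded, so we put the prior on a small subspace and integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Fix $\theta_0$, write $\Delta=\Delta_{\theta_0}$, and assume:

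**N:** $|\theta_0(x)|\le1-2\tau$ for all $x$, where $0<\tau\le1/2$.

**Lemma 1.2** *Let N hold, let $\mathcal F$ be finite or countable, and let $\mathcal F'\subset\mathcal F$ have $m$ members, $2\le m\le k$. Put $s=\tau/(5\sqrt k)$ and $\Phi_{\mathcal F'}(t)=E\max_{f\in\mathcal F'}\{tG_f-\Delta(f)\}$. There is a random $\theta$ with $E\|\theta-\theta_0\|^2\le m/k$ such that every rule selecting from $\mathcal F$ satisfies*
$$E\,r(\hat f,\theta)\ge\tfrac12\Phi_{\mathcal F'}(s)-Cm\log k/k. \tag{2}$$
*If $\mathcal F$ is finite, then also*
$$E\,\Phi_\theta(8/\sqrt k)\le\Phi_{\theta_0}(9/\sqrt k)+m/k. \tag{3}$$

*Proof.* Let $\Gamma$ be the Gram matrix of $\mathcal F'$ and $\kappa=4m\log k/k$. Define vectors in $R^m$ by
$$\varphi(x)=(\Gamma+\kappa I)^{-1/2}\big(h(x)\big)_{h\in\mathcal F'},\qquad a_f=E\,f(X)\varphi(X),\quad f\in\mathcal F.$$
Then $|\varphi(x)|^2\le\Lambda:=k/(4\log k)$ and $E\varphi\varphi^\top\preceq I$. The latter gives $|a_f|\le1$ and $|a_f-a_h|\le\|f-h\|$.

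With $\gamma$ standard normal in $R^m$, let
$$\xi=s\,\gamma\cdot\varphi,\qquad\theta=\theta_0+\tau\sin(\xi/\tau).$$
Then $|\theta|\le1-\tau$ and $E\|\theta-\theta_0\|^2\le E\|\xi\|^2\le s^2m$. Moreover, for all $f\in\mathcal F$,
$$|\langle\theta-\theta_0,f\rangle-s\,\gamma\cdot a_f|\le\|\xi\|^2/\tau, \tag{4}$$
and twice the right side has mean at most $m/k$.

The function $\Psi(t)=E\sup_{f\in\mathcal F}\{t\,\gamma\cdot a_f-\Delta(f)\}$ is convex and nondecreasing, with $0\le\Psi(t)\le t\sqrt m$. By (4),
$$E\Phi_\theta(t)\le E\max_f\{tG_f+s\,\gamma\cdot a_f-\Delta(f)\}-\Psi(s)+m/k$$
for finite $\mathcal F$, and (3) follows from G1. Again by (4),
$$E\,r(\hat f,\theta)\ge\Psi(s)-E\{s\,\gamma\cdot a_{\hat f}-\Delta(\hat f)\}-m/k. \tag{5}$$

The likelihood of the labels, $\prod_i(1+Y_i\theta(X_i))/2$, is bounded and has a bounded gradient in $\gamma$. Gaussian integration by parts gives $E\,\gamma\cdot a_{\hat f}=sE\,V\cdot a_{\hat f}$, where
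$$V=\sum_i\zeta_i\varphi(X_i),\qquad\zeta_i=\frac{Y_i\cos(\xi(X_i)/\tau)}{1+Y_i\theta(X_i)}.$$
So the expectation subtracted in (5) is at most $E\sup_f\{s^2V\cdot a_f-\Delta(f)\}$.

Given $\gamma$ and the $X_i$, the $\zeta_i$ are independent, centered and bounded by $1/\tau$. The mean of a convex function increases if we replace them by random signs divided by $\tau$, and then by normal variables of variance $\pi/(2\tau^2)$. Let $\lambda$ be the largest eigenvalue of $\sum_i\varphi(X_i)\varphi(X_i)^\top$. The subtracted expectation is therefore at most
$$E\,\Psi\big(s^2\sqrt{\pi\lambda/2}\,/\tau\big).$$

If $\lambda\le3k$, the argument is at most $s/2$, and $\Psi(s/2)\le\Psi(s)/2$. The argument never exceeds 1, since $\lambda\le k^2$. The matrix Chernoff bound (Tropp, 2012), for $k$ independent positive semidefinite $m\times m$ matrices with norm at most $\Lambda$ and mean $\preceq I$, gives
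$$P(\lambda>3k)\le m\exp\{((e-1)k-3k)/\Lambda\}\le mk^{-4}.$$
Thus (5) is at least $\Psi(s)/2-2m/k$.

Finally, $(\gamma\cdot a_f)_{f\in\mathcal F'}$ has covariance $\Gamma^2(\Gamma+\kappa I)^{-1}\succeq\Gamma-\kappa I$. Adding independent $N(0,\kappa)$ variables and using G1 and G3, we obtain $\Psi(s)\ge\Phi_{\mathcal F'}(s)-s\sqrt{2\kappa\log m}$. This proves (2). □

To choose $\mathcal F'$ we use the *farthest-point order* $f_1,f_2,\dots$ of a finite set, in which each member is as far as possible from the set of its predecessors. If $\rho_n$ is the covering radius of the first $n$ members, then the first $n+1$ are at mutual distance at least $\rho_n$.

**Theorem 1.3** *Fix $A>0$, $0<\delta<1$ and $0<\tau\le1/2$. There are $c>0$ and $k_0$, depending only on these numbers, with the following property. Let $k\ge k_0$ and $M\le k^A$. For every list, every $\mu$ and every $\theta_0$ satisfying N, there is a random $\theta$ with $E\|\theta-\theta_0\|^2\le k^{\delta-1}$ such that*
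$$\Phi_{\theta_0}(c/\sqrt k)-k^{\delta-1}\le\inf_{\hat f}E\,r(\hat f,\theta)\le E\,r(\hat f_T,\theta)\le\Phi_{\theta_0}(9/\sqrt k)+k^{\delta-1}.$$
*The infimum includes rules that know $\theta_0$.*

*Proof.* Let $n=\lceil k^{\delta/2}\rceil$ and $d_j=2^j/k$. Divide $\mathcal F$ into the layers $\{\Delta\le d_0\}$ and $\{d_{j-1}<\Delta\le d_j\}$, $j\ge1$. From each nonempty layer keep the first $n$ members in farthest-point order, or all of them if there are fewer. The resulting set $\mathcal F'$ has $m\le Cn\log k$ members.

Let $e_j$ be the covering radius in layer $j$, and let $\pi f$ be the kept member of the layer of $f$ nearest to $f$. By G2, with $s$ as in the lemma,
$$c_0se_j\sqrt{\log n}-d_j\le\Phi_{\mathcal F'}(s). \tag{6}$$
Put $q=\sqrt{2\log(Mk)}$ and $t=(s/4)\min\{1,c_0\sqrt{\log n}/q\}$. Then $t\ge c/\sqrt k$. For $f$ in layer $j$ we have $\Delta(f)\ge\Delta(\pi f)/4+d_j/4-1/k$, so
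$$tG_f-\Delta(f)\le\Big[tG_{\pi f}-\frac{\Delta(\pi f)}4\Big]+\Big[tqe_j-\frac{d_j}4\Big]+t\,(G_f-G_{\pi f}-qe_j)_++\frac1k.$$

The maximum of the first term has mean at most $\Phi_{\mathcal F'}(s)/4$. The second term has the same bound by (6). The third, summed over all $f$, has mean at most $2Me^{-q^2/2}=2/k$. Hence
$$\Phi_{\theta_0}(t)\le\tfrac12\Phi_{\mathcal F'}(s)+3/k.$$
The lower bound follows from (2), and the upper bound from Theorem 1.1 and (3). □

For a countable list, let $w$ be the supremum of the widths of its finite sublists.

**Theorem 1.4** *For every countable list and every $\mu$,*
$$\frac w{20}\le\liminf_{k\to\infty}\sqrt k\,R_k\le\sup_k\sqrt k\,R_k\le Cw.$$

*Proof.* With $\theta_0=0$ and $\tau=1/2$, inequality (2) reads
$$R_k\ge\frac{w(\mathcal F')}{20\sqrt k}-\frac{Cm\log k}k. \tag{7}$$
This gives the lower bound.

For the upper bound we may assume $0<w<\infty$. Take a maximal $\rho$-separated sublist, where $\rho^2=w/\sqrt k$. By G2 the logarithm of its size is at most $Cw\sqrt k$. Restricting the oracle to it costs at most $\rho^2/2$, because $\langle\theta,f-h\rangle\le\|f-h\|^2/2$. Apply Theorem 1.1 to the sublist. □

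## 2 Longer lists

The worst regret of the test-bed rule continues to follow the width far beyond polynomial length.

**Theorem 2.1** *For every finite list and every $\mu$,*
$$\frac w{8\sqrt k}-C\Big(\frac{\log M}k\Big)^{2/3}\le T_k\le\frac{8w}{\sqrt k}+\frac{15\log M}k.$$

*Proof.* The upper bound is contained in Theorem 1.1. For the lower bound we may assume $\log M\le k$, by G3. We first show that, for all $\theta$ and all constants $a_f$,
$$\Big|E\max_f(a_f+N_f)-E\max_f\big(a_f+G_f/\sqrt k\big)\Big|\le C\Big(\frac{\log M}k\Big)^{2/3}+\frac{\|\theta\|}{\sqrt k}. \tag{8}$$

We use Lindeberg's method with a smoothed maximum; compare Chernozhukov et al. (2013). The function $F(x)=\beta^{-1}\log\sum_fe^{\beta(a_f+x_f)}$ is within $\log M/\beta$ of the maximum. Its third derivative in a direction $v$ is bounded by $C\beta^2\max_f|v_f|^3$.

Let $V_i$ be independent copies of the bounded vector $(Yf(X)-\langle\theta,f\rangle)_f$, and put $N^{(n)}=(nk)^{-1/2}\sum_{i\le n}V_i$. Replace the $V_i$ one at a time by normalized sums of two independent copies. This preserves means and covariances, so
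$$|EF(N^{(n)})-EF(N^{(2n)})|\le C\beta^2n(nk)^{-3/2}.$$
The sum over $n=k,2k,4k,\dots$ is at most $C\beta^2/k^2$. The limit law is that of $G^\theta/\sqrt k$, where $G^\theta$ is Gaussian with covariance $\langle f,h\rangle-\langle\theta,f\rangle\langle\theta,h\rangle$. Adding $\langle\theta,f\rangle$ times one independent standard normal variable to $G^\theta_f$ yields $G$. The choice $\beta=(k^2\log M)^{1/3}$ proves (8).

Now let $Z,Z'$ be independent standard Gaussian vectors in the span of $\mathcal F$ in $L_2(\mu)$. Put $J(v)=\max_f\langle v,f\rangle$, so that $EJ(Z)=w$. Let $f^\circ$ attain $J(Z)$, and set
$$\xi=s\,E(Z\mid f^\circ),\qquad s=\frac1{4\sqrt k}.$$
Then $E\xi=0$ and $EJ(\xi)\ge E\langle\xi,f^\circ\rangle=sw$.

For an event $\mathcal A$ and a unit vector $v$, Jensen's inequality gives $\exp\{tE(\langle Z,v\rangle\mid\mathcal A)\}\le e^{t^2/2}/P(\mathcal A)$. Hence $\|E(Z\mid\mathcal A)\|^2\le2\log(1/P(\mathcal A))$, and $E\|\xi\|^2\le2s^2\log M$.

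Let $\theta$ be $\xi$ truncated to $[-1,1]$. Since $\int|\theta-\xi|\,d\mu\le\|\xi\|^2$, exchanging $\theta$ and $\xi$ inside $J$ costs at most $C\log M/k$ on average.

By the definition of $\hat f_T$,
$$\langle\theta,\hat f_T\rangle\le\max_f(\hat S_f+\langle\theta,f\rangle)-\max_f\hat S_f.$$
By (8), the mean of the right side is, up to $C(\log M/k)^{2/3}$,
$$EJ\big(2\xi+Z'/\sqrt k\big)-EJ\big(\xi+Z'/\sqrt k\big)\le w\sqrt{4s^2+1/k}-\frac w{\sqrt k}\le\frac{sw}2.$$
Here Jensen's inequality was applied to each term. Subtracting from $EJ(\theta)$ leaves an average regret of at least $sw/2-C(\log M/k)^{2/3}$. □

For arbitrary rules we lose a factor $\log L$.

**Theorem 2.2** *If $k$ exceeds an absolute constant and $\log M\le k^{1/5}$, then for every list and every $\mu$,*
$$R_k\ge\frac{cw}{\sqrt k\,\log L}-Ck^{-3/4}.$$

*Proof.* Let $\mathcal F_n$ consist of the first $n$ members in farthest-point order, with $\mathcal F_n=\mathcal F$ for $n\ge M$. Put $m=\lceil k^{1/5}\rceil$. By (7),
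$$w(\mathcal F_m)\le C\sqrt k\,(R_k+k^{-3/4}). \tag{9}$$
Let $S=\max_{1\le n<M}\rho_n\sqrt{\log(n+1)}$. By G3, $w(\mathcal F_{n^2})\le w(\mathcal F_n)+2S$. Iterating from $n=m$ gives $w\le w(\mathcal F_m)+CS\log L$. It remains to bound $S$ by a multiple of the right side of (9).

Assume $S>0$, let $n$ attain it, and write $\rho=\rho_n$. If $n<m$, then $c_0S\le w(\mathcal F_m)$ by G2.

Otherwise let $n'=\lfloor\sqrt{n+1}\rfloor$. Maximality gives $\rho_{n'}\le\sqrt2\rho$. One of the $n'$ covering balls thus contains $N\ge\sqrt{n+1}\ge16$ members of $\mathcal F_{n+1}$, with mutual distances in $[\rho,3\rho]$. For these members $f$ consider
$$\theta=\alpha f,\qquad\alpha=\min\Big\{\frac12,\ \frac1{6\rho}\sqrt{\frac{\log N}k}\Big\}.$$
The Kullback–Leibler divergence between two of the sample laws is at most $9k\alpha^2\rho^2\le\frac14\log N$. By Fano's inequality, for every rule one of these $f$ has $P(\|\hat f-f\|\ge\rho/2)\ge1/2$.

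Since $\Delta_{\alpha f}(\hat f)=\alpha\|\hat f-f\|^2/2$, we get $R_k\ge\alpha\rho^2/16$. If $\alpha<1/2$, this gives $S\le C\sqrt k\,R_k$. If $\alpha=1/2$, then $S\le\log M/\sqrt k\le\sqrt k\,k^{-3/4}$. □

## 3 Beating the test-bed

Nearly all of the factor $\log L$ is real. We arrange the classifiers in a tree, so that the test-bed pays at every level. A better rule first looks for the nodes that carry some signal, and pays at one level only. It exploits the familiar fact that detecting a signal is easier than estimating it (Ingster and Suslina, 2003).

**Theorem 3.1** *Let $k$ exceed an absolute constant and let $K\ge1$ be an integer. Put $\ell=\lceil\log k\rceil$ and $B=3000K^4$, and suppose $2\ell B^K\le k^{1/5}$. There are a marginal $\mu$, a number $u\ge k^{-1/2}$, and lists $\mathcal F=\{f_\sigma\}$ and $\tilde{\mathcal F}=\{\tilde f_\sigma\}$ of length at most $\exp(2\ell B^K)$, both satisfying D, such that*
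$$\tfrac12\mu(\tilde f_\sigma\ne\tilde f_{\sigma'})\le\mu(f_\sigma\ne f_{\sigma'})\le2\mu(\tilde f_\sigma\ne\tilde f_{\sigma'})\quad\text{for all }\sigma,\sigma', \tag{10}$$
*while*
$$R_k(\mathcal F)\le14u,\qquad R_k(\tilde{\mathcal F})\ge Ku/16,\qquad T_k(\mathcal F)\ge cKu.$$

*Proof.* Put $D_j=\ell B^j$ for $j\ge0$. Let $p_1,\dots,p_K$ be probabilities proportional to $B^{-j}$. Then $p_1\ge1/2$, and
$$u=\sqrt{p_jD_j/k}\ge\sqrt{\ell B/(2k)}$$
does not depend on $j$.

Choose a code $\mathcal C_j\subset\{-1,1\}^{D_j}$, closed under negation, with at least $e^{D_j/8}$ words, any two differing in at least $D_j/4$ places. To obtain one, take a maximal set with pairwise inner products at most $D_j/2$ in absolute value. By Hoeffding's inequality it has at least $e^{D_j/8}/2$ members. Then add their negatives.

A *path* is an element $\sigma\in\mathcal C_1\times\dots\times\mathcal C_K$. Its initial segments $\sigma|j$, $0\le j\le K$, are *nodes*. Let $X=(j,i,z)$, where $j$ has law $(p_j)$, the index $i$ is uniform on $\{1,\dots,D_j\}$ given $j$, and $z=(z_v)$ is an independent family of fair signs indexed by the nodes. Define
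$$f_\sigma(j,i,z)=\sigma_j(i)\,z_{\sigma|(j-1)},\qquad\tilde f_\sigma(j,i,z)=z_{\sigma|j}.$$
There are at most $e^{2D_K}$ paths.

Suppose two paths first differ at level $j$. In both lists the classifiers agree on earlier levels and disagree on half of each later level. On level $j$ they disagree on a fraction in $[1/4,1]$ in $\mathcal F$, and on one half in $\tilde{\mathcal F}$. This proves (10). Paths with opposite first words give D.

*A better rule for $\mathcal F$.* Fix any $\theta$. For a node $v$ of depth $j-1$, define $b_v\in R^{D_j}$ by $b_v(i)=E(Yz_v\mid j,i)$. Then
$$\langle\theta,f_\sigma\rangle=\sum_{j=1}^K\frac{p_j}{D_j}\,b_{\sigma|(j-1)}\cdot\sigma_j,\qquad\sum_{v\text{ of depth }j-1}|b_v|^2\le D_j. \tag{11}$$
The second relation is Bessel's inequality in each cell $(j,i)$.

Let $n_j=\lfloor kp_j/(10D_j)\rfloor$. Our hypothesis gives $kp_j/D_j\ge k^{3/5}$, so $p_j/\sqrt{n_j}\le4u$. Call $v$ *heavy* if
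$$|b_v|^2\ge t_j:=\frac{D_j}{K^2n_j}.$$
By the Cauchy–Schwarz inequality, a node that is not heavy contributes at most $4u/K$ to the first sum in (11).

Split the sample into halves. By Chernoff's bound, the first half has at least $2n_j$ observations in every cell $(j,i)$, except with probability $1/k$. In the exceptional case the rule selects arbitrarily. For the analysis we extend the first half by fictitious observations, so that each cell always supplies two independent batches of size $n_j$.

Let $\hat b_v$ and $\hat b'_v$ be the vectors of averages of $Yz_v$ in the two batches, and put $Q_v=\hat b_v\cdot\hat b'_v$. For fixed $v$, the errors $\varepsilon=\hat b_v-b_v$ and $\varepsilon'=\hat b'_v-b_v$ have independent centered sub-Gaussian coordinates with variance factor $1/n_j$. Replacing one error vector and then the other by a Gaussian vector gives
$$Ee^{\lambda\varepsilon\cdot\varepsilon'}\le(1-\lambda^2/n_j^2)^{-D_j/2}\le e^{D_j\lambda^2/n_j^2},\qquad\lambda^2\le n_j^2/2.$$
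Take $H=5D_{j-1}=5D_j/B$. With probability at least $1-4e^{-H}$,
$$\big|Q_v-|b_v|^2\big|\le2|b_v|\sqrt{\frac H{n_j}}+\frac{2\sqrt{D_jH}}{n_j}\le\frac{|b_v|^2}4+\frac{6\sqrt{D_jH}}{n_j}\le\frac{|b_v|^2+t_j}4. \tag{12}$$
The last step uses the value of $B$. There are at most $e^{2D_{j-1}}$ nodes of depth $j-1$. So (12) holds at all nodes of depth less than $K$, except with probability $1/k$.

The rule is as follows.

(i) Flag the root, and for each $j\le K$ flag every node $v$ of depth $j-1$ with $Q_v\ge t_j/2$.

(ii) Extend each flagged node to a path. Its next word maximizes $\hat b_v\cdot\sigma_j$ over $\mathcal C_j$. The later words are drawn independently and uniformly.

(iii) Select among these paths by the test-bed rule on the second half of the sample.

Under (12), every heavy node is flagged, and every flagged node other than the root has $|b_v|^2\ge t_j/5$. By (11), at most $1+\sum_j5K^2n_j\le k^2$ nodes are flagged. By G3, step (iii) then loses on average at most $\sqrt{8\log k/k}\le u$ against the best path offered to it.

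Let $v^*$ be the deepest heavy node on the oracle's path, or the root if there is none, and let $j-1$ be its depth. Consider the path that (ii) would build from $v^*$.

- It loses nothing before level $j$.
- At level $j$ its expected loss is at most $2(p_j/D_j)\sum_iE|\varepsilon(i)|\le8u$.
- Its later levels contribute zero on average, because the codes are symmetric. The oracle's later levels contribute at most $4u$ in all.

Its gap is therefore a nonnegative variable with mean at most $12u$. The two exceptional events cost at most $4/k\le u$. Hence $R_k(\mathcal F)\le14u$.

*No such rule exists for $\tilde{\mathcal F}$.* Draw $\sigma$ uniformly, and let $\theta_\sigma=\alpha_j\tilde f_\sigma$ on level $j$, where $\alpha_j=u/(8p_j)\le1$. If $\sigma$ and $\sigma'$ have a common initial segment of length exactly $d$, then
$$\langle\theta_\sigma,\tilde f_{\sigma'}\rangle=\frac{du}8,\qquad k\langle\theta_\sigma,\theta_{\sigma'}\rangle=\sum_{j\le d}\frac{D_j}{64}.$$
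A rule that misses the first word thus has gap $Ku/8$.

Let $\mathcal L_\sigma$ be the likelihood ratio of the sample against $\theta=0$. Then $E_0\mathcal L_\sigma\mathcal L_{\sigma'}=(1+\langle\theta_\sigma,\theta_{\sigma'}\rangle)^k$. Let $\bar{\mathcal L}_a$ be the average of $\mathcal L_\sigma$ over paths with first word $a$. It follows that
$$E_0\bar{\mathcal L}_a^2\le e^{D_1/64}\Big(1+\sum_{d=2}^K\prod_{j=2}^de^{D_j/64-D_j/8}\Big)\le2e^{D_1/64}.$$
By the Cauchy–Schwarz inequality, any guess $\hat a$ of the first word is right with probability
$$\frac1{\#\mathcal C_1}\sum_aE_0\bar{\mathcal L}_a\mathbf 1(\hat a=a)\le\Big(\frac{2e^{D_1/64}}{\#\mathcal C_1}\Big)^{1/2}\le\frac12.$$
Hence $R_k(\tilde{\mathcal F})\ge Ku/16$.

*The test-bed on $\mathcal F$.* Theorem 1.1 now forces $w(\tilde{\mathcal F})\ge cKu\sqrt k$. By (10) and G1, $w(\mathcal F)\ge w(\tilde{\mathcal F})/\sqrt2$. Theorem 2.1 gives $T_k(\mathcal F)\ge cKu-Ck^{-8/15}$, and the last term is negligible since $u\ge k^{-1/2}$. □

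By (10), no functional of the disagreement probabilities that is stable under their bounded distortion can give the order of $R_k$ for all lists. This excludes the Gaussian width, the entropy integral and the Sudakov bound alike.

We can now prove the main result.

**Theorem 3.2** *If $k$ exceeds an absolute constant and $2\le M\le\exp(k^{1/5})$, then (1) holds. In particular, for $M_k$ in this range, $I(k,M_k)$ stays bounded as $k\to\infty$ if and only if $\log M_k=O(\log k)$.*

*Proof.* Under D we have $w\ge1/\sqrt{2\pi}$. The remainders in Theorems 2.1 and 2.2 are then negligible, so $T_k\le Cw/\sqrt k\le C(\log L)R_k$.

The lower bound is trivial for bounded $L$, since $T_k\ge R_k$. For large $L$, take the largest $K$ with $2\ell(3000K^4)^K\le\log M$. Then $K\ge c\log L/\log\log L$, and Theorem 3.1 applies. □

There is also a consequence for Vapnik–Chervonenkis classes, where $\hat f_T$ is empirical risk minimization. Under D, the classical bounds in dimension $d$ give only $T_k\le C\sqrt d\,R_k$.

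**Corollary 3.3** *Let $\mathcal F$ be countable with VC dimension at most $d$, where $d\ge2$, and let D hold. If $k\ge d^6$ and $k$ exceeds an absolute constant, then*
$$T_k\le C(\log d)\,R_k.$$
*For every large $d$ there are such $\mathcal F$ and $\mu$ with $T_k\ge c(\log d/\log\log d)R_k$ at $k=d^6$.*

*Proof.* Repeat the proof of Theorem 1.1, starting from $r(\hat f_T,\theta)\le E\sup_fN_f$. Given the $X_i$, at most $(k+1)^d$ representatives are needed. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Section 5), applied to the disagreement sets, gives $P(U>t)\le4(2k+1)^{2d}e^{-t/4}$. Hence $T_k\le8w/\sqrt k+Cd\log k/k$.

The $\rho$-covering numbers of $\mathcal F$ are at most $(C/\rho)^{Cd}$ (Haussler, 1995). So there is a $1/k$-net $\mathcal F^0$ with $\log\#\mathcal F^0\le Cd\log k\le k^{1/5}$, and chaining gives $w\le w(\mathcal F^0)+C\sqrt{d\log k}/k$.

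Run the proof of Theorem 2.2 on $\mathcal F^0$. Both (7) and the Fano step allow the rule and the oracle to range over all of $\mathcal F$. Thus $R_k\ge cw/(\sqrt k\log d)-Ck^{-3/4}$, and the first claim follows from D. For the second, take $M=2^d$ in Theorem 3.2. □

Three limitations remain. We have not closed the factor $\log\log L$ in (1). The lower bounds concern rules that select a member of the list, as a stopping rule does, and do not cover voting. Finally, the list is treated as fixed, so rules that return to the training sample for further information about $\theta$ are outside the comparison.

## REFERENCES

Ben-David, S., Lu, T. and Pál, D. (2008): Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *Proc. COLT.*

Benedek, G. M. and Itai, A. (1991): Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, **86**, 377–389.

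Bickel, P. J. and Ritov, Y. (2003): The golden chain. Manuscript of July 8; published as a discussion in *Ann. Statist.*, **32** (2004).

Blanchard, G. and Massart, P. (2006): Discussion of Koltchinskii (2006). *Ann. Statist.*, **34**, 2664–2671.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005): Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, **9**, 323–375.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013): Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, **41**, 2786–2819.

Devroye, L. and Lugosi, G. (1995): Lower bounds in pattern recognition and learning. *Pattern Recognition*, **28**, 1011–1018.

Gill, R. D. and Levit, B. Y. (1995): Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Gollakota, A., Klivans, A. R. and Kothari, P. K. (2023): A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *Proc. STOC.*

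Golovnev, A., Pál, D. and Szörényi, B. (2019): The information-theoretic value of unlabeled data in semi-supervised learning. *Proc. ICML.*

Haussler, D. (1995): Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, **69**, 217–232.

Ingster, Yu. I. and Suslina, I. A. (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020): An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *Proc. NeurIPS.*

Koltchinskii, V. (2006): Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, **34**, 2593–2656.

Lecué, G. (2007): Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, **13**, 1000–1022.

Lecué, G. and Mendelson, S. (2010): Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, **16**, 605–613.

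Ledoux, M. and Talagrand, M. (1991): *Probability in Banach Spaces.* Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015): Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT.*

Mania, H., Miller, J., Schmidt, L., Hardt, M. and Recht, B. (2019): Model similarity mitigates test set overuse. *Proc. NeurIPS.*

Tropp, J. A. (2012): User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

Vitale, R. A. (2000): Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, **128**, 3043–3046.
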